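# Uniform Quadratic Growth in Hilbert Spaces: A Short Proof of the Adly–Rockafellar Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a proper lower semicontinuous function on a real Hilbert space, Adly and Rockafellar compared the modulus of uniform quadratic growth with the infimum of the strong strict second subderivative over the unit sphere. The first never exceeds the second, can be strictly smaller in infinite dimensions, and equals it under directional compactness. We give short, self-contained proofs of all three assertions. The counterexample turns out to need no construction: the length functional $\int_0^1(\sqrt{1+x^2}-1)$ on $L^2(0,1)$ is convex, has a 1-Lipschitz gradient, and gives the values 0 and 1 at the origin. Its verification rests on the scalar Taylor formula and Fatou's lemma, which also settle the original example in $\ell^2$. The other two assertions are derived directly from the definitions.

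**Keywords.** Uniform quadratic growth; strict second subderivative; directional compactness; integral functional; two-norm discrepancy.

**AMS 2020 Subject Classification.** 49J52; 49J53; 49J50.

**Contents**

1. Introduction
2. Basics
3. From growth levels to the basic inequality
4. A counterexample in $L^2$: the length functional
5. Equality under directional compactness
6. Conclusion

## 1 Introduction

Consider a real Hilbert space $\mathcal H\ne\{0\}$, a proper lower semicontinuous function $f:\mathcal H\to(-\infty,\infty]$, and a pair $(\bar x,\bar v)$ in the graph of its limiting subdifferential $\partial f$. Call $s\in\mathbb R$ a *growth level* at this pair if there are open sets $X\ni\bar x$, $V\ni\bar v$ and a number $\alpha>f(\bar x)$ such that

$$
\begin{gathered}
f(x')\ge f(x)+\langle v,x'-x\rangle+\frac s2\|x'-x\|^2\\
\text{whenever } x,x'\in X,\quad f(x)<\alpha,\quad v\in V\cap\partial f(x).
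\end{gathered}\tag{1.1}
$$

The supremum of the growth levels is the *modulus of uniform quadratic growth*, $\operatorname{uqg}f(\bar x\mid\bar v)$.

One would like to read this modulus off the quotients

$$
\Delta^2_\tau f(x\mid v)(\xi):=\frac2{\tau^2}\big[f(x+\tau\xi)-f(x)-\tau\langle v,\xi\rangle\big].\tag{1.2}
$$

Their lower limit, with the base pair allowed to move and the directions converging in norm, is the *strong strict second subderivative* $d^2_{*,s}f(\bar x\mid\bar v)$; see Definition 3.1. In finite dimensions, Rockafellar [6, Theorem 2.2] established the *growth-subderivative formula*

$$
\operatorname{uqg}f(\bar x\mid\bar v)=\inf_{\|\xi\|=1}d^2_{*,s}f(\bar x\mid\bar v)(\xi).\tag{1.3}
$$

Hang and Sarabi [3, Proposition 3.3] had earlier characterized the existence of a positive level in that setting, without determining the modulus.

The main result of Adly and Rockafellar [1] describes what becomes of (1.3) in Hilbert spaces. It has three parts.

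- **(A)** The inequality "$\le$" always holds [1, Proposition 3.3].
- **(B)** For a certain finite convex function on $\ell^2$ with 1-Lipschitz gradient, the two sides at $(0,0)$ are 0 and 1 [1, Theorem 4.4].
- **(C)** Equality holds if $f$ satisfies the directional compactness condition at $(\bar x,\bar v)$ [1, Theorem 5.5].

We prove all three under the same hypotheses, using no result of [1].

The principal simplification concerns (B). In [1], the function is assembled from a sequence of smooth profiles with prescribed plateaus. It is then differentiated termwise along lines, and its quotients are estimated by separating finitely many coordinates from a tail. We use instead the single functional

$$
f(x)=\int_0^1\Big(\sqrt{1+x(\omega)^2}-1\Big)\,d\omega,\qquad x\in L^2(0,1),\tag{1.4}
$$

which measures the excess length of a graph with slope $x$. The integrand grows only linearly, so a tall, thin spike rules out every positive growth level. Its second derivative at zero is 1, so Fatou's lemma gives the value $\|\xi\|^2$ for the subderivative. The Fatou argument is indifferent to the underlying measure, and we treat the particular function of [1] at the same time.

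For (A) and (C), the underlying ideas remain those of [1]. What we remove is the localized sup–inf representation of the modulus [1, Proposition 2.1], through which both proofs pass there. The rescaling of directions in (A) and the recursive choice of step bounds in (C) disappear as well.

The mechanism behind (1.4) is classical. In optimal control it is called the *two-norm discrepancy*: a coercive second variation on $L^2$ need not produce quadratic growth on an $L^2$-neighborhood. See Ioffe [4] and Tröltzsch [7, Section 4.10]; a standard illustration is $-\int_0^1\cos x(\omega)\,d\omega$. For convex functions and integral functionals, the difference between directionwise and uniform second-order expansions was studied by Borwein and Noll [2] and Noll [5]. Wang [8] gives a recent account of the convex case. Our observation is that this familiar mechanism persists when base points move, and therefore already yields (B).

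Section 2 fixes the notation. Sections 3, 4 and 5 prove (A), (B) and (C), respectively. The elliptic application and the weak-direction variant studied in [1] are not treated here.

## 2 Basics

Convergence and neighborhoods refer to the norm unless stated otherwise. We write $\mathbb B(a,r)$ for an open ball and put $\sup\emptyset=-\infty$.

At a point $x$ where $f$ is finite, $v$ is a *regular subgradient* if

$$
f(x+h)\ge f(x)+\langle v,h\rangle+o(\|h\|).
$$

The set $\partial f(x)$ consists of the weak limits of sequences of regular subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$. It is empty where $f=\infty$. If $f$ is continuously Fréchet differentiable, its only regular subgradient at each point is the gradient, so $\partial f(x)=\{\nabla f(x)\}$.

All our limits are taken along sequences of one kind.

**Definition 2.1.** A *test sequence* at $(\bar x,\bar v)$ is a sequence $(x_k,v_k,\tau_k)$ with

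$$
v_k\in\partial f(x_k),\qquad (x_k,v_k)\to(\bar x,\bar v),\qquad f(x_k)\to f(\bar x),\qquad 0<\tau_k\downarrow0 .
$$

Given such a sequence, we abbreviate $\Delta_k:=\Delta^2_{\tau_k}f(x_k\mid v_k)$.

The sequence $(\bar x,\bar v,1/k)$ is one example. Every subsequence of a test sequence is again a test sequence.

## 3 From growth levels to the basic inequality

In this notation, the joint sequential lower limit of [1, Definition 3.1] takes the following form.

**Definition 3.1.** For $\xi\in\mathcal H$, the value $d^2_{*,s}f(\bar x\mid\bar v)(\xi)$ is the infimum of $\liminf_k\Delta_k(\xi_k)$ over all test sequences at $(\bar x,\bar v)$ and all sequences $\xi_k\to\xi$.

Assertion (A) amounts to a substitution in (1.1).

**Proposition 3.2.** *Let $f$ be proper and lower semicontinuous, and let $\bar v\in\partial f(\bar x)$. Then*

$$
\operatorname{uqg}f(\bar x\mid\bar v)\le\inf_{\|\xi\|=1}d^2_{*,s}f(\bar x\mid\bar v)(\xi).
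$$

*Proof.* Let $s$ be a growth level. Take a test sequence and $\xi_k\to\xi$ with $\|\xi\|=1$. For large $k$, (1.1) applies with $(x,v)=(x_k,v_k)$ and $x'=x_k+\tau_k\xi_k$. It gives $\Delta_k(\xi_k)\ge s\|\xi_k\|^2$, so $\liminf_k\Delta_k(\xi_k)\ge s$. Thus the right side of the asserted inequality is an upper bound for all growth levels. $\square$

## 4 A counterexample in $L^2$: the length functional

### 4.1 The example and its companion in $\ell^2$

Take $\mathcal H=L^2(\Omega,\mu)$ and

$$
f(x):=\int_\Omega\varphi_\omega(x(\omega))\,d\mu(\omega)\tag{4.1}
$$

in either of the following cases.

**Case I (length).** Here $\Omega=(0,1)$ with Lebesgue measure and $\varphi_\omega(t)=\sqrt{1+t^2}-1$. Thus $\varphi_\omega''(t)=(1+t^2)^{-3/2}$.

**Case II (sequences).** Here $\Omega=\{1,2,\dots\}$ with counting measure, so $\mathcal H=\ell^2$. The integrands are determined by $\varphi_n(0)=\varphi_n'(0)=0$ and $\varphi_n''=a_n$. The functions $a_n:\mathbb R\to[0,1]$ are continuous, $a_n(0)=1$, and $a_n(r_n)\to0$ for some sequence $r_n\to0$.

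Case I alone provides a counterexample on $\ell^2$, because $L^2(0,1)$ and $\ell^2$ are isometrically isomorphic. Case II is included to recover the very function of [1, (4.1)–(4.3)], which has $r_n=a_n(r_n)=2^{-n}$.

In both cases,

$$
\varphi_\omega\in C^2(\mathbb R),\qquad \varphi_\omega(0)=\varphi_\omega'(0)=0,\qquad 0\le\varphi_\omega''\le1=\varphi_\omega''(0).\tag{4.2}
$$

One scalar identity gives both the regularity of $f$ and its quotients.

**Lemma 4.1.** *In Cases I and II, $f$ is finite, convex and Fréchet differentiable. Its gradient is 1-Lipschitz and vanishes at 0. For $x,\xi\in\mathcal H$ and $\tau>0$, there are numbers $y(\omega)$ such that*

$$
\Delta^2_\tau f(x\mid\nabla f(x))(\xi)=\int_\Omega\varphi_\omega''(y(\omega))\,\xi(\omega)^2\,d\mu(\omega),
\qquad |y(\omega)-x(\omega)|\le\tau|\xi(\omega)|.\tag{4.3}
$$

*Proof.* By (4.2), $\varphi_\omega$ is convex and $0\le\varphi_\omega(t)\le t^2/2$. Hence $f$ is convex and finite. Each $\varphi'_\omega$ is 1-Lipschitz and vanishes at 0. Therefore $G(x)(\omega):=\varphi_\omega'(x(\omega))$ defines a map $G:\mathcal H\to\mathcal H$ with the same two properties.

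At each $\omega$, the Taylor–Lagrange formula gives a number $y$ between $x$ and $x+\tau\xi$ with

$$
\frac2{\tau^2}\big[\varphi_\omega(x+\tau\xi)-\varphi_\omega(x)-\tau\varphi_\omega'(x)\xi\big]=\varphi_\omega''(y)\,\xi^2\in[0,\xi^2].
$$

The left side is measurable in $\omega$, so we may integrate without choosing $y$ measurably. For $\tau=1$ this yields

$$
0\le f(x+\xi)-f(x)-\langle G(x),\xi\rangle\le\tfrac12\|\xi\|^2,
$$

whence $\nabla f=G$. For general $\tau$ it yields (4.3). $\square$

### 4.2 The modulus at the origin

A function concentrated on a small set, or on one coordinate, excludes each positive level.

**Proposition 4.2.** *In Cases I and II, $\operatorname{uqg}f(0\mid0)=0$.*

*Proof.* By convexity, 0 is a growth level. Let $s$ be any growth level, with $X,V,\alpha$ as in (1.1). We show that $s\le0$.

In Case I, fix $r>0$. The spike $x'=r\mathbf 1_{(0,\delta)}$ belongs to $X$ for small $\delta>0$. Since $\sqrt{1+r^2}-1\le r$, inequality (1.1) at $(x,v)=(0,0)$ gives

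$$
\frac s2\,r^2\delta\le f(x')\le r\delta .
$$

Thus $s\le2/r$ for every $r>0$.

In Case II, let $e_n$ be the $n$th coordinate vector. For each large $n$, (1.1) applies to $x=r_ne_n$, $v=\nabla f(x)$ and $x'=x+\tau e_n$ for all small $\tau>0$. By (4.3), $s\le a_n(y)$ for some $y$ with $|y-r_n|\le\tau$. Letting $\tau\downarrow0$ gives $s\le a_n(r_n)$, and this bound tends to 0. $\square$

### 4.3 The subderivative at the origin

A norm-convergent sequence of directions cannot concentrate in this way.

**Proposition 4.3.** *In Cases I and II, $d^2_{*,s}f(0\mid0)(\xi)=\|\xi\|^2$ for every $\xi\in\mathcal H$.*

*Proof.* Take a test sequence at $(0,0)$ and $\xi_k\to\xi$, and put $L:=\liminf_k\Delta_k(\xi_k)$. Since $v_k=\nabla f(x_k)$, formula (4.3) gives

$$
\Delta_k(\xi_k)=\int_\Omega\varphi_\omega''(y_k)\,\xi_k^2\,d\mu\le\|\xi_k\|^2,
\qquad |y_k|\le|x_k|+\tau_k|\xi_k|.
$$

In particular, $L\le\|\xi\|^2$.

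Pass to a subsequence along which $\Delta_k(\xi_k)\to L$ and, almost everywhere, $x_k\to0$ and $\xi_k\to\xi$. Then $y_k\to0$ almost everywhere. By (4.2), the integrands are nonnegative and converge almost everywhere to $\xi^2$. Fatou's lemma gives $L\ge\|\xi\|^2$. $\square$

### 4.4 The strict gap

Together, these computations prove (B).

**Theorem 4.4.** *Let $f$ be the length functional (1.4), or any function from Case II, in particular that of [1, Theorem 4.4]. Then $f$ is finite, convex and of class $C^{1,1}$, its gradient is globally 1-Lipschitz, and*

$$
\operatorname{uqg}f(0\mid0)=0<1=\inf_{\|\xi\|=1}d^2_{*,s}f(0\mid0)(\xi).
$$

*Proof.* Combine Lemma 4.1 with Propositions 4.2 and 4.3. $\square$

**Remark 4.5.** The spike argument uses only the base pair $(0,0)$. The length functional therefore lacks even ordinary, nonuniform local quadratic growth at any positive level at its minimizer 0.

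## 5 Equality under directional compactness

We return to a general $f$ and recall the condition introduced in [1, Definition 5.1]. Along a test sequence, write

$$
\phi_k:=\inf_{\|\xi\|=1}\Delta_k(\xi).
$$

**Definition 5.1.** The *directional compactness condition* holds at $(\bar x,\bar v)$ if every test sequence with $\sup_k\phi_k<\infty$ admits positive numbers $\varepsilon_k\to0$ and a relatively compact sequence of unit vectors $\xi_k$ satisfying

$$
\Delta_k(\xi_k)\le
\begin{cases}
\phi_k+\varepsilon_k,&\phi_k\in\mathbb R,\\
-1/\varepsilon_k,&\phi_k=-\infty.
\end{cases}
$$

For (C), the required test sequence comes directly from negating (1.1).

**Theorem 5.2.** *Let $f$ be proper and lower semicontinuous, and let $\bar v\in\partial f(\bar x)$. If the directional compactness condition holds at $(\bar x,\bar v)$, then (1.3) holds as an equality in $[-\infty,\infty]$.*

*Proof.* Denote the right side of (1.3) by $m$. Suppose that $s\in\mathbb R$ is not a growth level. We show that $m\le s$.

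For each $k$, condition (1.1) fails with $X=\mathbb B(\bar x,1/k)$, $V=\mathbb B(\bar v,1/k)$ and $\alpha=f(\bar x)+1/k$. Choose a violating triple $(x_k,v_k,x_k')$. Necessarily $x'_k\ne x_k$, so $\tau_k:=\|x_k'-x_k\|$ lies in $(0,2/k)$. The violation reads

$$
\Delta^2_{\tau_k}f(x_k\mid v_k)(u_k)<s,\qquad u_k:=\frac{x_k'-x_k}{\tau_k},\qquad\|u_k\|=1.\tag{5.1}
$$

Lower semicontinuity and $f(x_k)<f(\bar x)+1/k$ imply $f(x_k)\to f(\bar x)$. After passing to a subsequence on which $\tau_k$ decreases, we have a test sequence with $\phi_k<s$ for all $k$.

Definition 5.1 now supplies a relatively compact sequence of unit vectors with

$$
\Delta_k(\xi_k)\le\max\{s+\varepsilon_k,\,-1/\varepsilon_k\}.
$$

The right side tends to $s$, and a subsequence of $(\xi_k)$ converges to a unit vector $\xi$. Hence

$$
m\le d^2_{*,s}f(\bar x\mid\bar v)(\xi)\le s.
$$

Consequently every real $s<m$ is a growth level. This gives $\operatorname{uqg}f(\bar x\mid\bar v)\ge m$, including when $m=\pm\infty$. Proposition 3.2 gives the opposite inequality. $\square$

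**Remark 5.3.** In finite dimensions, the vectors $u_k$ in (5.1) can themselves serve as $\xi_k$, and the proof recovers Rockafellar's formula (1.3). Normalizing violations in this way is the device of [3, Proposition 3.3].

## 6 Conclusion

The inequality (A) and the equality (C) follow from substituting into the growth condition and from negating it. The failure (B) is an instance of the two-norm discrepancy. For the length functional, the strong strict second subderivative at the origin detects only the curvature of the integrand at zero. The growth modulus also detects its flatness at infinity, because every $L^2$-neighborhood of the origin contains arbitrarily tall spikes.

## References

[1] S. Adly and R. T. Rockafellar. *Uniform quadratic growth and second-order variational curvature in Hilbert spaces*. Preprint.

[2] J. M. Borwein and D. Noll. *Second order differentiability of convex functions in Banach spaces*. Trans. Amer. Math. Soc. **342** (1994), 43–81.

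[3] N. T. V. Hang and M. E. Sarabi. *A chain rule for strict twice epi-differentiability and its applications*. SIAM J. Optim. **34** (2024), 918–945.

[4] A. D. Ioffe. *Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality*. SIAM J. Control Optim. **17** (1979), 266–288.

[5] D. Noll. *Graphical methods in first and second-order differentiability theory of integral functionals*. Set-Valued Anal. **2** (1994), 241–258.

[6] R. T. Rockafellar. *Derivative tests for prox-regularity and the modulus of convexity*. J. Convex Anal. **33** (2026), 243–266.

[7] F. Tröltzsch. *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*. Graduate Studies in Mathematics 112, American Mathematical Society, Providence, 2010.

[8] Z. Wang. *Second-order differentiability of convex functions in infinite dimensions*. Preprint (2026), arXiv:2612.00623.
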